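# Fixed-horizon estimation of an Ornstein-Uhlenbeck process from one edge of its graph: the critical regularity is 5/4

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of a stochastic graph is present when a hidden multivariate Ornstein-Uhlenbeck process $X$ lies in a set $S$. We ask for which sets the volatility of $X$ can be estimated from this edge on a bounded time interval. The answer depends on the Hölder regularity of $\partial S$, and the critical exponent is $5/4$. Above it, the law of the edge is equivalent to that of the sign of a linear Brownian motion, whatever the parameters. At $5/4$, we give a set for which crossing counts yield a consistent estimator.

**Keywords:** stochastic graph process, binary observations, infill asymptotics, Brownian excursions, absolute continuity.

**MSC 2010:** 62M05; 60G30; 60J55.

## 1 Introduction

### 1.1 Statement of the problem

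Gobet and Matulewicz [GM17] study graphs whose edges have the form

$$Y_t=\mathbb 1_{X_t\in S},\qquad dX_t=-AX_t\,dt+\Sigma\,dW_t,\tag{1.1}$$

where $S\subset\mathbb R^d$ and $X$ is hidden. They estimate the volatility by counting the crossings of the half-space $\{x^1\ge1\}$, with a time step tending to zero and a horizon tending to infinity.

If $X$ were observed, its quadratic variation would give $\Sigma\Sigma^*$ on any interval. Is the long horizon forced by the binary observation, or by the choice of a half-space? We fix $T>0$ and ask **for which sets $S$ the volatility can be consistently estimated from $(Y_t)_{t\le T}$**.

### 1.2 Application to threshold rules

In the inter-bank model discussed in [GM17], $X$ is a vector of reserves, $\Sigma=\sigma\,\mathrm{Id}$, and a regulator chooses the reporting rule $S$. We show that no single smooth rule reveals $\sigma$ in finite time. The rule

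$$S_*=\{x^1\ge\phi_*(x^2)\},\qquad \phi_*(y)=1+\sum_{k\ge1}r_k^{5/4}\cos(y/r_k),\qquad r_k=2^{-4^k},\tag{1.2}$$

does reveal it, although its threshold is continuously differentiable and stays within $0.04$ of $1$.

### 1.3 Summary of results

Let $d\ge2$.

- If $\partial S$ is non-empty and of class $C^s$ with $s>5/4$, the law of $(Y_t)_{t\le T}$ is equivalent to the law of the sign of a linear Brownian motion (Theorem 2.3). Its null sets do not depend on $A$, $\Sigma$, $S$ or $d$, so no parameter can be consistently estimated.
- The boundary of $S_*$ is of class $C^{5/4}$. For this set and every $(A,\Sigma)$, the leading $2\times2$ minor of $\Sigma\Sigma^*$ can be consistently estimated from $(Y_{kT/n})_{k\le n}$, on the event that the edge changes (Theorem 3.2).

Here is a heuristic for the exponent. Write $s=1+\alpha$. Counting crossings at lag $r^2$ measures $\partial S$ with a ruler of length about $\sigma r$. Wiggles of wavelength $r$ and slope $r^\alpha$ add a proportion $r^{2\alpha}$ to the length, and the lag at which they become visible indicates $\sigma$. The relative noise of the count is $r^{1/2}$. The two balance at $\alpha=1/4$.

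The main work is to show that no other statistic does better. A direct change of measure on excursions would require $\alpha>1/2$. To reach $1/4$, one must use the fact that the crossing points are hidden.

### 1.4 Related work

In dimension one, normalized crossing counts on a fixed interval converge to a multiple of the local time, with error of order $n^{-1/4}$; see [Flo91, Jac98]. Consistent estimation from censored or rounded diffusions has been obtained with a growing horizon [IUY09, GM17] or a shrinking rounding grid [DJ97]. Gross [Gro20] recovers a subset of the torus from its indicator along a known process observed forever. We know of no earlier result on the measure class of (1.1) for curved boundaries, nor of a regularity threshold for it.

Several tools are borrowed. Excursions from a hypersurface are described in [Mai75, Bur87]. A second moment bound followed by a zero-one law is the scheme used for directed polymers in [Bol89], and second moments are applied to hidden renewal processes in [HK97, LPP01]. Controlling an oscillating potential by a quadratic form is in the spirit of [MV02]. Our cancellation estimate rests on Rellich's identity [Rel40]. The link between short-time crossings and perimeter appears in [Led94].

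**Organisation of the paper.** Section 2 treats boundaries above the threshold, through the excursions of $Y$. Section 3 treats $S_*$, through its crossings. Each ends with the consequence for inference. The appendices contain the facts on excursions and the boundary estimates.

### 1.5 Notations and assumptions

#### 1.5.1 Notations

The constants $c,C>0$ may change from line to line, and $\Delta$ is the Laplacian. Two measures are *equivalent* if they have the same null sets. We write $x=(x^1,x')$.

A set has a $C^{1+\alpha}$ boundary if, near each boundary point and after a rigid motion, it coincides with $\{x^1\ge\phi(x')\}$, where $\nabla\phi$ is $\alpha$-Hölder. Invertible linear maps preserve this property.

Binary paths are regarded as elements of $L^1([0,T])$. Ours are almost surely constant near any fixed time, so sampled values are functions of the path. Let $\mathbb B^0_T$ and $\mathbb B^1_T$ be the laws of $(\mathbb 1_{B_t\ge0})_{t\le T}$ for a linear Brownian motion $B$ started at $-1$ and at $1$. Put $\mathbb B_T=(\mathbb B^0_T+\mathbb B_T^1)/2$.

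#### 1.5.2 Restatement of the model and standing assumptions

**(H)** We have $d\ge2$, the matrix $\Theta=\Sigma\Sigma^*$ is invertible, and $X_0$ is independent of $W$ and has a positive density.

The matrix $A$ is arbitrary. In particular, (H) covers the stationary model of [GM17].

By Girsanov's theorem, the law of $X$ on $[0,T]$ is equivalent to that of a Brownian motion with covariance $\Theta$ started from Lebesgue measure. Our conclusions are unaffected by this change of measure, so in the proofs $X$ is a Brownian motion.

## 2 Excursion statistic

We begin with a periodic model. Fix $\alpha\in(1/4,1/2)$ and $\phi\in C^{1+\alpha}(\mathbb T^{d-1})$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $X$ have generator $\Delta$ on $\mathbb R\times\mathbb T^{d-1}$.

Denote by $\Gamma$ the graph of $\phi$, by $D^\pm$ its two sides, and by $\varsigma$ its surface measure. A *cell* of side $2^{-j}$ is the part of $\Gamma$ above a dyadic cube of that side. A *box* is a small open rectangle $O$ that $\Gamma$ cuts into two connected parts.

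Let $L$ be the local time on $\Gamma$, that is, the continuous additive functional with Revuz measure $\varsigma$. Put $\xi_u=X_{L^{-1}(u)}$. Fix a small $\ell_0=4^{-j_0}$.

**Definition 2.1.** *An excursion into $D^\pm$ of duration $\ell$ has mark $e=(\pm,\ell\wedge\ell_0)$. The excursion statistic $\mathcal N$ is the point process of the pairs $(u,e)$, where $u$ is the local time of the excursion.*

Since $X$ spends no time on $\Gamma$, the process $\mathcal N$ determines $Y$ for a time $\ell_0$ after the first visit to $\Gamma$.

For a linear Brownian motion, $\mathcal N$ is Poisson with intensity $du\,\kappa(de)$. Here $\kappa$ is, for each sign, the image of $(4\pi)^{-1/2}\ell^{-3/2}d\ell$ under $\ell\mapsto\ell\wedge\ell_0$. Call this Poisson law $\mathbb P_0$.

### 2.1 Preliminary tools

**Proposition 2.1.** *The process $\xi$ is a conservative, $\varsigma$-symmetric strong Markov process. There are symmetric kernels $M_e\ge0$ such that the points $(u,e,\xi_u)$ have compensator*

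$$du\,\kappa(de)\,M_e(\xi_{u-},y)\,\varsigma(dy).\tag{2.1}$$

*The same holds for the excursions contained in a box $O$, with kernels $M_e^O$ that are positive on $(\Gamma\cap O)^2$.*

*From any $z\notin\Gamma$, the time and place of the first visit to $\Gamma$ have a density with respect to $dt\otimes\varsigma$. If $z\in O$ and $X$ is killed on leaving $O$, this density is positive on $(0,\infty)\times(\Gamma\cap O)$.*

Put $m_e(x)=\int M_e(x,y)\varsigma(dy)$. This function equals $1$ for a flat boundary.

**Theorem 2.1** (Boundary estimates). *If $\ell_0$ is small enough, the functions $m_e$ are uniformly bounded. Moreover, for $e=(\pm,r^2)$ with $r^2<\ell_0$, and every cell $Q$ of side $\rho$,*

$$\|m_e-1\|_\infty\le Cr^\alpha,\tag{2.2}$$

$$\Big|\frac1{\varsigma(Q)}\int_Q(m_e-1)\,d\varsigma\Big|\le C\big(r\rho^{\alpha-1}+r^{2\alpha}\big),\tag{2.3}$$

$$M_e(x,y)\ge c\,r^{1-d}\quad\text{for }x,y\in Q,\text{ if }\rho\le2r.\tag{2.4}$$

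These results are proved in Appendices A and B. The key estimate is (2.3): averaging along the boundary reduces the error from $r^\alpha$ to $r^{2\alpha}$.

### 2.2 $L^2$ convergence of the likelihood

Start $X$ from the normalized surface measure. Inner products refer to this probability, or to its square on $\Gamma^2$.

**Theorem 2.2.** *For every $U>0$, the law of $\mathcal N$ on $[0,U]$ has a density $Z$ with respect to $\mathbb P_0$, and $\mathbb E_0[Z^2]\le e^{CU}$.*

*Proof.* For $J\ge j_0$, keep only the marks of duration at least $4^{-J-1}$. All integrals in $e$ below are over these marks, whose total mass $\bar\kappa$ is finite. We show that the retained points have a density $Z_J$ with $\mathbb E_0[Z_J^2]\le e^{CU}$, where $C$ does not depend on $J$. The $Z_J$ then form an $L^2$-bounded martingale, whose limit is the required density.

*Step 1: the likelihood.* Let $\mathcal G$ be the self-adjoint generator of $\xi$. By Schur's test, $\mathcal M=\int M_e\,\kappa(de)$ is a bounded symmetric operator. Set

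$$H_uf(x)=\mathbb E_x[f(\xi_u);\ \text{no retained mark in }[0,u]].$$

Applying (2.1) at the first retained mark gives

$$e^{u\mathcal G}=H_u+\int_0^uH_v\,\mathcal M\,e^{(u-v)\mathcal G}dv,$$

so $H_u=e^{u(\mathcal G-\mathcal M)}$. Applying it at the successive marks $(u_1,e_1),\dots,(u_k,e_k)$ gives

$$Z_J=e^{U\bar\kappa}\,\langle1,H_{u_1}M_{e_1}H_{u_2-u_1}\cdots M_{e_k}H_{U-u_k}1\rangle.$$

Square this and integrate against $\mathbb P_0$. The result is the Dyson series of

$$\mathbb E_0[Z_J^2]=\langle1,e^{U\mathcal H}1\rangle_{L^2(\Gamma^2)},\tag{2.5}$$

where

$$\mathcal H=(\mathcal G-\mathcal M)\otimes I+I\otimes(\mathcal G-\mathcal M)+\int M_e\otimes M_e\,\kappa(de)+\bar\kappa.$$

*Step 2: an energy and a potential.* Let $\mathcal G^\flat=\mathcal G-\mathcal M+\int m_e\,\kappa(de)$, the last term acting by multiplication. This operator is self-adjoint and annihilates $1$. Its semigroup preserves positivity, because $H_u$ does. It is therefore a symmetric Markov generator, and $\mathcal G^\flat\le0$.

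We can rewrite

$$\mathcal H=\mathcal G^\flat\otimes I+I\otimes\mathcal G^\flat+\int(M_e\otimes M_e-m_e\otimes m_e)\,\kappa(de)+V,$$

$$V=\int(m_e-1)\otimes(m_e-1)\,\kappa(de).$$

Hence, for real $f\in L^2(\Gamma^2)$ in the domain of $\mathcal H$,

$$\langle f,\mathcal Hf\rangle\le-\mathcal E(f)+\langle V,f^2\rangle,\tag{2.6}$$

where $\mathcal E$ is the Dirichlet form with jump kernel $\int M_e\otimes M_e\,\kappa(de)$.

Let $\Pi_j$ be the conditional expectation on products of two cells of side $2^{-j}$. For $j_0\le j\le J$, the marks with $2^{-j-1}\le r<2^{-j}$ have mass of order $2^j$. By (2.4),

$$\mathcal E(f)\ge c\sum_{j=j_0}^J2^j\|f-\Pi_jf\|^2.\tag{2.7}$$

*Step 3: the energy absorbs the potential.* In the variable $r$, the measure $\kappa$ is a multiple of $r^{-2}dr$, plus two atoms. With $\rho=2^{-j}$, estimates (2.2) and (2.3) give

$$\|\Pi_jV\|_\infty\le C\int_0^\rho\big(r^2\rho^{2\alpha-2}+r^{4\alpha}\big)\frac{dr}{r^2}+C\int_\rho^1r^{2\alpha}\frac{dr}{r^2}+C\le C\,2^{j(1-2\alpha)}.$$

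Here we used $1/4<\alpha<1/2$. Also $\|V\|_\infty\le C2^{J(1-2\alpha)}$, by (2.2).

Write $V=\Pi_{j_0}V+\sum_{j=j_0}^JV_j$, with $V_j=(\Pi_{j+1}-\Pi_j)V$ for $j<J$ and $V_J=V-\Pi_JV$. Since $\Pi_jV_j=0$,

$$\langle V_j,f^2\rangle=\langle V_j,f^2-(\Pi_jf)^2\rangle\le C\,2^{j(1-2\alpha)}\|f\|\,\|f-\Pi_jf\|.$$

The Cauchy-Schwarz inequality and (2.7) yield

$$\langle V,f^2\rangle\le C\|f\|^2+C\|f\|\Big(\sum_{j\ge j_0}2^{j(1-4\alpha)}\Big)^{1/2}\mathcal E(f)^{1/2}\le\mathcal E(f)+C\|f\|^2,$$

again because $\alpha>1/4$. By (2.6), $\mathcal H\le C$ uniformly in $J$, and (2.5) concludes. $\square$

### 2.3 Equivalence of laws

Fix a box $O$. Let $\mathbb Q_{a,b}$ be the law of $\mathcal N$ on $[a,b]$, restricted to the event that $X$ stays in $O$ between the local times $a$ and $b$.

**Lemma 2.1.** *The measure $\mathbb Q_{a,b}$ is equivalent to $\mathbb P_0$ on $[a,b]$.*

*Proof.* It has a density, by Theorem 2.2 and the stationarity of $\xi$. Let $G_{a,b}$ be the event that this density is positive. Relations between events hold up to $\mathbb P_0$-null sets. Taking marginals shows that $G_{a,b}$ grows when the interval shrinks.

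By the compensation formula and the positivity of $M^O_e$, the reduced Campbell measure of $\mathbb Q_{a,b}$ is equivalent to $dv\,\kappa(de)\,\mathbb Q_{a,v}\otimes\mathbb Q_{v,b}$. By Mecke's formula [LP17, Theorem 4.1], its density with respect to $dv\,\kappa(de)\,\mathbb P_0(d\omega)$ is the density of $\mathbb Q_{a,b}$ at $\omega+\delta_{(v,e)}$. So, for almost every $(v,e,\omega)$,

$$\omega+\delta_{(v,e)}\in G_{a,b}\iff\omega\in G_{a,v}\cap G_{v,b}.\tag{2.8}$$

Every interval contains points of $\mathcal N$. Applying (2.8) at a point of $(a',b')$ gives

$$G_{a,b'}\cap G_{a',b}\subset G_{a,b}\qquad(a\le a'<b'\le b).\tag{2.9}$$

Fix $v\in(a,b)$. For small $\eta$ we have $\mathbb Q_{v-\eta,v+\eta}\ne0$. The increasing limit of $G_{v-\eta,v+\eta}$ as $\eta\downarrow0$ thus has positive probability. It is a germ event of a Poisson process, so it has probability one. Using (2.9) twice, we obtain $G_{a,v}\cap G_{v,b}=G_{a,b}$.

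By (2.8), adding a point does not change $F=\mathbb 1_{G_{a,b}}$. The Poincaré inequality [LP17, Theorem 18.7],

$$\operatorname{Var}_0F\le\mathbb E_0\int\big(F(\omega+\delta_{(v,e)})-F(\omega)\big)^2dv\,\kappa(de),$$

shows that $F$ is constant. It equals $1$ for short intervals, and then for all intervals by (2.9). $\square$

We now return to $\mathbb R^d$.

**Theorem 2.3.** *Assume (H). If $\partial S$ is non-empty and of class $C^s$ for some $s>5/4$, the law of $(Y_t)_{t\le T}$ is equivalent to $\mathbb B_T$.*

*Proof.* After a linear change of coordinates, $X$ has generator $\Delta$. Choose $\alpha\in(1/4,1/2)$ with $1+\alpha\le s$. Each boundary point has a box $O$ in which, after a rigid motion, $S$ agrees with a periodic model. Let $\ell_0(O)$ be the constant of that model.

*Step 1: one box.* Let $z\in O\setminus\partial S$, $y=\mathbb 1_S(z)$ and $t\le\ell_0(O)$. We claim that

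$$\mathbb P_z\big(Y|_{[0,t]}\in\cdot\ ;\ X([0,t])\subset O\big)\ \text{ is equivalent to }\ \mathbb B^y_t.\tag{2.10}$$

The path is a function of the first hitting time of $\Gamma$ and of the subsequent marks. The function is the same as for a linear Brownian motion. It uses only the marks in $[0,U]$ once their durations add up to $t$, which happens for some finite $U$.

By Proposition 2.1 and Theorem 2.2, the joint law of the hitting time and the marks in $[0,U]$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\mathbb P_0$. By Proposition 2.1 and Lemma 2.1, its restriction to paths that stay in $O$ until local time $U$ is equivalent to $\mathrm{Leb}\otimes\mathbb P_0$. This proves (2.10).

*Step 2: concatenation.* For a partition $\pi$ of $[0,T]$, define a law $\mathbb B^\pi$ as follows. Choose the initial value uniformly. Draw each piece from the law $\mathbb B^y$ of the appropriate duration, where $y$ is the value reached so far.

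The sign of a linear Brownian motion started away from zero has a law equivalent to $\mathbb B^0$ or $\mathbb B^1$, since its hitting time of zero has a positive density. By the Markov property, $\mathbb B^\pi$ is equivalent to $\mathbb B_T$.

Take one box $O$ and a partition of mesh at most $\ell_0(O)$. By (2.10) and the Markov property, the law of $Y$ on the event $\{X([0,T])\subset O\}$ is equivalent to $\mathbb B^\pi$. So $\mathbb B_T$ is absolutely continuous with respect to the law of $Y$.

Conversely, cover $\mathbb R^d$ by countably many boxes and balls, the balls being disjoint from $\partial S$. By continuity, each path admits a partition with times in $T\mathbb Q$ whose pieces each stay in one set of the cover, with duration at most $\ell_0(O)$ for a box $O$. There are countably many choices of the partition and the sets. On the event attached to one choice, the law of $Y$ is absolutely continuous with respect to $\mathbb B^\pi$. This follows from (2.10) for the boxes, and from the positive mass of constant paths for the balls. $\square$

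### 2.4 Application to parameter inference

Let $E_T$ be the event that $Y$ is not constant on $[0,T]$.

**Corollary 2.1.** *Under the assumptions of Theorem 2.3, no sequence of statistics of $(Y_t)_{t\le T}$ converges in probability on $E_T$ to two different constants under two parameter values.*

*Proof.* The two laws are equivalent, so they have the same limits in probability, and both charge $E_T$. $\square$

In particular, the long horizon used for the crossings of a half-space in [GM17] is necessary. Replacing the half-space by another smooth set does not remove the need for it.

## 3 Lagged crossings statistic

In this section $S=S_*$. Its boundary is of class $C^{5/4}$, because

$$|\phi_*'(y)-\phi_*'(\tilde y)|\le\sum_kr_k^{1/4}\min\big(2,|y-\tilde y|/r_k\big)\le C|y-\tilde y|^{1/4}.$$

**Definition 3.1.** *For $1\le j\le n$ and $h>0$, set*

$$\mathcal C_{n,j}=\frac1n\sum_{k=0}^{n-j}\mathbb 1_{Y_{kT/n}\ne Y_{(k+j)T/n}},\qquad N_h=\frac1{\sqrt h}\int_0^{(T-h)_+}\mathbb 1_{Y_t\ne Y_{t+h}}\,dt.$$

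The statistic of [GM17] is $\mathcal C_{n,1}$.

Only the first two coordinates matter. We therefore take for $X$ a Brownian motion on the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, started from Lebesgue measure. All $L^p$ norms of random variables refer to this invariant $\sigma$-finite measure. Convergence in $L^2$ implies convergence in probability under (H). All estimates below are locally uniform in $\Theta$.

An increment of $X$ over time $h$ has the law of $\sqrt h(\beta\sigma G+\tau G',\sigma G)$, where $G,G'$ are independent standard Gaussian variables and

$$\sigma^2=\Theta^{22},\qquad\beta=\Theta^{12}/\Theta^{22},\qquad\sigma^2\tau^2=\vartheta:=\Theta^{11}\Theta^{22}-(\Theta^{12})^2.$$

Let $\delta_\Gamma$ be the measure $dy$ carried by the graph of $\phi_*$, and $\Lambda_t$ its additive functional. Write $\Lambda(f)=\int_0^Tf(X^2_t)\,d\Lambda_t$. For $a>0$, define the following functions of $y$:

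$$w=\sqrt{\tau^2+\sigma^2(\phi_*'-\beta)^2},\qquad\psi_a=\frac{1-e^{-a\vartheta/(2w^2)}}{\sqrt{2\pi}\,a\,w}.$$

### 3.1 $L^2$ convergence

**Theorem 3.1.** *For all $a,b>0$, the following limits hold in $L^2$, locally uniformly in $\Theta$:*

$$N_{r_k^2}\to\sqrt{2/\pi}\,\Lambda(w),\qquad\frac1K\sum_{k=1}^K\frac{N_{ar_k^2}-N_{br_k^2}}{\sqrt{r_k}}\to\Lambda(\psi_a-\psi_b).$$

*Proof.* Put

$$g_h(x)=h^{-1/2}\,\mathbb P_x(Y_h\ne Y_0),\qquad\mu_h(y)=\int_{\mathbb R} g_h(x^1,y)\,dx^1,$$

and $\chi_h(x)=\exp(-c|x^1-\phi_*(x^2)|^2/h)$. Since $\phi_*$ is Lipschitz, $g_h\le Ch^{-1/2}\chi_h$. Also $\|\chi_h\|_p\le Ch^{1/(2p)}$.

*Step 1: the noise.* We show that

$$N_h=\Lambda(\mu_h)+\int_0^T\eta^h_t\cdot dX_t+O_{L^2}(h^{3/8}),\qquad\|\eta^h\|_{L^p(dt\otimes\mathbb P)}\le Ch^{1/(2p)},\tag{3.1}$$

for $p\in\{4/3,2,4\}$.

Let $P_t$ and $\mathcal L$ be the semigroup and generator of $X$. Since $\mathbb 1_{Y_t\ne Y_{t+h}}=Y_t+(1-2Y_t)Y_{t+h}$, Itô's formula gives

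$$\mathbb 1_{Y_t\ne Y_{t+h}}-\sqrt h\,g_h(X_t)=(1-2Y_t)\int_t^{t+h}\nabla P_{t+h-v}\mathbb 1_S(X_v)\cdot dX_v.$$

We have $|\nabla P_u\mathbb 1_S|\le Cu^{-1/2}\chi_h$ for $u\le h$. By the stochastic Fubini theorem, $N_h-\int_0^{T-h}g_h(X_t)dt$ is a stochastic integral whose integrand is bounded by $C\chi_h(X_v)$. Replacing $T-h$ by $T$ in the time integral costs at most $h\|g_h\|_2\le Ch^{3/4}$.

Next, let $m$ be a difference of positive measures in $H^{-1}$, and put $F=(1-\mathcal L)^{-1}m$. By Fukushima's decomposition [FOT11, Chapter 5], the additive functional of $m$ at time $T$ equals

$$F(X_0)-F(X_T)+\int_0^TF(X_t)\,dt+\int_0^T\nabla F(X_t)\cdot dX_t.\tag{3.2}$$

Take $m=g_h-\mu_h\delta_\Gamma$. It has zero mass on each line $\{x^2=y\}$, so $m=\partial_1B$ with $|B|\le C\chi_h$. The Calderón-Zygmund inequality gives $\|F\|_{W^{1,p}}\le Ch^{1/(2p)}$. The Sobolev embedding $W^{1,4/3}\subset L^2$ then gives $\|F\|_2\le Ch^{3/8}$. This proves (3.1).

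Formula (3.2) and the trace theorem on a Lipschitz graph also give, for bounded $f$,

$$\|\Lambda(f)\|_2\le C\|f\delta_\Gamma\|_{H^{-1}}\le C\|f\|_{H^{-1/2}}.\tag{3.3}$$

*Step 2: the signal.* Let $\Psi(v)=\mathbb E|v-\tau G'|$. Then $\Psi''$ is twice the centered Gaussian density of variance $\tau^2$, and $\Psi',\Psi'''$ are bounded. Integrating first in $x^1$, we find

$$\mu_h(y)=\mathbb E\,\Psi\Big(\frac{\phi_*(y+\sigma\sqrt h\,G)-\phi_*(y)}{\sqrt h}-\beta\sigma G\Big).$$

Let $p_k$ be the derivative of the sum of the first $k-1$ cosine terms in (1.2). Since $r_k=r_{k-1}^4$, we have $\|p_k'\|_\infty\le Cr_k^{-3/16}$. For $h=ar_k^2$ and $\theta=y/r_k$, the argument of $\Psi$ is therefore

$$\sigma(p_k-\beta)G+\frac{r_k^{1/4}}{\sqrt a}\big[\cos(\theta+\sigma\sqrt a\,G)-\cos\theta\big]+O\big(r_k^{13/16}(1+G^2)\big).$$

Taylor's formula gives, uniformly in $y$,

$$\mu_h=\sqrt{2/\pi}\,w_k+r_k^{1/4}f_1(p_k,\theta)+r_k^{1/2}f_2(p_k,\theta)+O(r_k^{3/4}).$$

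Here $w_k^2=\tau^2+\sigma^2(p_k-\beta)^2$, and $f_1,f_2$ are smooth and periodic in $\theta$. The $\theta$-mean of $f_1$ is zero. That of $f_2$ is the Gaussian integral

$$\frac1{2a}\mathbb E\Big[\Psi''\big(\sigma(p_k-\beta)G\big)\big(1-\cos(\sigma\sqrt a\,G)\big)\Big]=\frac{1-e^{-a\vartheta/(2w_k^2)}}{\sqrt{2\pi}\,a\,w_k},$$

which tends uniformly to $\psi_a$.

If $f$ is smooth with zero $\theta$-mean, integration by parts bounds the $H^{-1}$ norm of $y\mapsto f(p_k(y),y/r_k)$ by $Cr_k^{13/16}$. Interpolation with $L^2$ bounds its $H^{-1/2}$ norm by $Cr_k^{13/32}$. Since $1/4+13/32>1/2$,

$$\mu_{ar_k^2}=\sqrt{2/\pi}\,w_k+\sqrt{r_k}\,\psi_a+o(\sqrt{r_k})\quad\text{in }H^{-1/2}.\tag{3.4}$$

*Step 3: averaging over scales.* The first limit follows from (3.1), (3.3) and (3.4). As $w_k$ does not depend on $a$, these also give

$$r_k^{-1/2}\big(N_{ar_k^2}-N_{br_k^2}\big)=\Lambda(\psi_a-\psi_b)+\zeta_k+o_{L^2}(1),$$

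where $\zeta_k=r_k^{-1/2}\int_0^T(\eta^{ar_k^2}-\eta^{br_k^2})\cdot dX$. For $j\le k$, Itô's isometry and Hölder's inequality with exponents $4$ and $4/3$ yield

$$|\mathbb E[\zeta_j\zeta_k]|\le C(r_jr_k)^{-1/2}r_j^{1/4}r_k^{3/4}=C(r_k/r_j)^{1/4}.$$

Hence $\|K^{-1}\sum_{k\le K}\zeta_k\|_2^2\le C/K$. $\square$

### 3.2 Application to parameter inference

**Theorem 3.2.** *Let $S=S_*$. There are estimators $\hat\vartheta_n$, each a ratio of two deterministic linear combinations of $\mathcal C_{n,1},\dots,\mathcal C_{n,n}$, such that for every model satisfying (H) and every $\varepsilon>0$,*

$$\mathbb P\big(E_T\cap\{|\hat\vartheta_n-\vartheta|>\varepsilon\}\big)\to0.$$

*Proof.* Call a family of random variables indexed by $\Theta$ *attainable* if it is the limit as $n\to\infty$, in $L^2$ and locally uniformly in $\Theta$, of linear combinations of the $\mathcal C_{n,j}$ whose coefficients do not depend on $\Theta$. Attainable families form a vector space. By a diagonal argument over a compact exhaustion of the parameter set, this space is closed under locally uniform $L^2$ limits.

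Each $N_h$ is attainable by Riemann sums, since $\|Y_t-Y_{t'}\|_2\le C|t-t'|^{1/4}$. By Theorem 3.1, so are $\Lambda(w)$ and $\Lambda(\psi_a-\psi_b)$.

The function $w$ is bounded above and away from zero. The following limits are therefore uniform in $y$, and they pass through $\Lambda$ by (3.3).

- Letting $b\to\infty$ shows that $\Lambda(\psi_a)$ is attainable.
- Letting $a\to\infty$ in $a\psi_a$ shows that $\Lambda(1/w)$ is attainable. By subtraction, so is $\Lambda(w^{-1}e^{-a\vartheta/(2w^2)})$.
- Riemann sums in $a$ then show that the following variable is attainable:

$$I=\frac12\int_0^\infty\Lambda\big(w^{-1}e^{-a\vartheta/(2w^2)}\big)\,da=\frac{\Lambda(w)}{\vartheta}.$$

On $E_T$ the process hits $\partial S_*$ before time $T$. The local time then increases at once (Appendix A), so $\Lambda(w)>0$. Take for $\hat\vartheta_n$ the ratio of the approximations of $\Lambda(w)$ and $I$, with any convention when the denominator vanishes. $\square$

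When $\Theta=\sigma^2\mathrm{Id}$, the estimator $|\hat\vartheta_n|^{1/4}$ is consistent for $\sigma$. In general, two laws with different values of $\vartheta$ are mutually singular on $E_T$. Thus Theorem 2.3 fails at $s=5/4$, in every dimension $d\ge2$. We make no claim about rates, or about the rest of $\Theta$.

## A Excursions from the boundary

We prove Proposition 2.1.

From any point of $\Gamma$, Gaussian bounds give $\mathbb E L_t\ge c\sqrt t$ and $\mathbb EL_t^2\le Ct$ for small $t$. By the Paley-Zygmund inequality and Blumenthal's law, $L$ increases immediately. Its intervals of constancy are thus the excursion intervals. The same argument applies to $\Lambda$. The time-changed process $\xi$ is strong Markov and $\varsigma$-symmetric [FOT11, Section 6.2]. It is conservative because $X$ is recurrent.

Let $p_t^\pm$ be the Dirichlet heat kernel of $D^\pm$, and $\nu$ the inner unit normal. By parabolic Schauder estimates, $p_t^\pm$ is $C^1$ up to $\Gamma$ in each variable. The density of the exit time and place from $z$ is $h_t^\pm(z,x)=\partial_{\nu(x)}p_t^\pm(z,x)$. Define the symmetric kernel

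$$K^\pm_{a+b}(x,y)=\int_{D^\pm}h^\pm_a(z,x)h^\pm_b(z,y)\,dz=\partial_{\nu(x)}\partial_{\nu(y)}p^\pm_{a+b}(x,y).$$

Run $X$ for all real times under Lebesgue measure. Given $X_0$, its past and future are independent Brownian motions. The excursion straddling time $0$ therefore has age $a$, remaining duration $b$ and endpoints $x,y$ with density $K^\pm_{a+b}(x,y)$. By stationarity, the intensity of excursions per unit time is $K_\ell^\pm(x,y)\,d\ell\,\varsigma(dx)\varsigma(dy)$.

Every point of $\Gamma$ is regular for $\Gamma$. By the exit system theorem [Mai75], a sum over excursions of a non-negative function $F(\pm,\ell,y)$ is then compensated by a continuous additive functional. The intensity above identifies its Revuz measure. By uniqueness in the Revuz correspondence, this compensator is

$$\int_0^t\sum_\pm\iint F(\pm,\ell,y)K_\ell^\pm(X_v,y)\,d\ell\,\varsigma(dy)\,dL_v.$$

Changing time gives (2.1), with

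$$M_{(\pm,\ell)}=\sqrt{4\pi}\,\ell^{3/2}K^\pm_\ell\quad(\ell<\ell_0),\qquad M_{(\pm,\ell_0)}=\sqrt{\pi\ell_0}\int_{\ell_0}^\infty K_\ell^\pm\,d\ell.$$

For excursions contained in $O$, use the heat kernels of $O\cap D^\pm$ instead.

Finally we use the following bound [CKP12]. In a bounded connected $C^{1+\alpha}$ domain, with $d_x$ the distance from $x$ to the boundary and $t$ in a bounded interval,

$$p_t(x,y)\ge c\Big(1\wedge\frac{d_x}{\sqrt t}\Big)\Big(1\wedge\frac{d_y}{\sqrt t}\Big)t^{-d/2}e^{-C|x-y|^2/t}.$$

Apply it to bounded subdomains sharing a piece of boundary with $\Gamma$, lifted to $\mathbb R^d$. Domain monotonicity gives the positivity statements. It also gives $K^\pm_\ell(x,y)\ge c\ell^{-1-d/2}$ for $\ell\le\ell_0$ and $|x-y|\le C\sqrt\ell$, which is (2.4). $\square$

## B Boundary estimates

We prove the rest of Theorem 2.1 for $D=D^+$. The other side is symmetric.

Let $R_\lambda$ be the Dirichlet resolvent. The Dirichlet heat semigroup of any Euclidean open set is bounded holomorphic of angle $\pi/2$ on $L^1$ [Ouh95]. By duality, applied to periodic functions,

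$$\|R_\lambda\|_{L^\infty\to L^\infty}\le C/|\lambda|\qquad(|\arg\lambda|\le3\pi/4).\tag{B.1}$$

Take $z\in\mathbb C$ with $|\arg z|\le3\pi/8$ and $\epsilon=1/|z|$ small. Then $u=1-z^2R_{z^2}1$ is the unique bounded solution of $\Delta u=z^2u$ in $D$ with $u=1$ on $\Gamma$. It is $C^1$ up to $\Gamma$, by Schauder estimates. Put $b_z=-\partial_\nu u$. For a flat boundary, $b_z=z$.

### B.1 Pointwise approximation

Whitney's extension theorem [Ste70, Chapter VI], applied to the jet $(0,\nu)$ on $\Gamma$, provides a regularized distance near $\Gamma$. Glue it to an affine function of $x^1$ far away. We obtain a function $\delta$, smooth in $D$ and comparable to the distance to $\Gamma$, such that:

- $\nabla\delta$ is bounded, $\alpha$-Hölder, and equal to $\nu$ on $\Gamma$;
- $|\nabla^2\delta|\le C\delta^{\alpha-1}$.

**Lemma B.1.** *We have*

$$|\nabla(u-e^{-z\delta})|\le C\epsilon^{\alpha-1},\qquad|u|+\epsilon|\nabla u|\le Ce^{-c\delta/\epsilon}.$$

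*In particular, $|b_z/z-1|\le C\epsilon^\alpha$.*

*Proof.* Write $t=\delta/\epsilon$. The residual

$$f=(\Delta-z^2)e^{-z\delta}=\big[z^2(|\nabla\delta|^2-1)-z\Delta\delta\big]e^{-z\delta}$$

satisfies $|f|\le C\epsilon^{\alpha-2}(1+t^{\alpha-1})$.

Let $g(t)=\int_0^te^{-y^\alpha}dy$, so that $g(t)\le C(1\wedge t)$. For small $\epsilon$,

$$(1-\epsilon^2\Delta)\,g(\delta/\epsilon)\ge g(t)+t^{\alpha-1}g'(t)\big(\alpha|\nabla\delta|^2-C\epsilon^\alpha\big)\ge c(1+t^{\alpha-1}).$$

The last inequality uses $|\nabla\delta|\ge1/2$ when $t\le1$, and $g(t)\ge g(1)$ when $t\ge1$. The maximum principle gives

$$R_{\epsilon^{-2}}(1+t^{\alpha-1})\le C\epsilon^2(1\wedge t).\tag{B.2}$$

Put $v_0=R_{\epsilon^{-2}}f$ and $v=v_0+(\epsilon^{-2}-z^2)R_{z^2}v_0$. By (B.1) and (B.2), $\|v\|_\infty\le C\epsilon^\alpha$. The resolvent identity gives

$$v=v_0+(\epsilon^{-2}-z^2)R_{\epsilon^{-2}}v.$$

Thus $|v|\le C\epsilon^\alpha(1\wedge t)$ and $(z^2-\Delta)v=f$. It follows that $v=u-e^{-z\delta}$. The interior gradient estimate on balls of radius $c(\delta\wedge\epsilon)$ gives $|\nabla v|\le C\epsilon^{\alpha-1}$.

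In particular, $|u|+\epsilon|\nabla u|\le C$. Where $\delta\ge\epsilon$, cut $u$ off in a ball of radius $c\delta$ and represent it with the free fundamental solution of $z^2-\Delta$. That kernel decays exponentially at rate $\operatorname{Re}z\ge c/\epsilon$, which gives the second bound. $\square$

### B.2 Cancellation along the boundary

**Lemma B.2.** *For every cell $Q$ of side $\rho$,*

$$\Big|\frac1{\varsigma(Q)}\int_Q(b_z/z-1)\,d\varsigma\Big|\le C(\epsilon\rho^{\alpha-1}+\epsilon^{2\alpha}).$$

*Proof.* For $\rho\le\epsilon$ this follows from Lemma B.1. Assume $\rho>\epsilon$, and identify $Q$ with its base cube.

The vector field

$$2\,\partial_1u\,\nabla u-(\nabla u\cdot\nabla u+z^2u^2)\,\mathbf e_1,$$

where the dot product is bilinear, is divergence-free. On $\Gamma$ we have $u=1$ and $\nabla u=-b_z\nu$, so its normal component is $(b_z^2-z^2)\nu^1$. Also $\nu^1d\varsigma=dx'$. By the divergence theorem above $Q$, the integral $\int_Q(b_z^2-z^2)\,dx'$ is the flux through $\partial Q$ of

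$$F(x')=2\int_{\phi(x')}^\infty\partial_1u\,\nabla_{x'}u\,dx^1.$$

Lemma B.1 and the Hölder continuity of $\nabla\delta$ give

$$F=2z^2\int e^{-2z\delta}\,\partial_1\delta\,\nabla_{x'}\delta\,dx^1+O(\epsilon^{\alpha-1})=z\nu'+O(\epsilon^{\alpha-1}),$$

where $\nu=(\nu^1,\nu')$. Constants have no flux, and $\nu'$ varies by $O(\rho^\alpha)$ on $Q$. Hence $q=b_z^2/z^2-1$ satisfies

$$\Big|\frac1{|Q|}\int_Qq\,dx'\Big|\le C\epsilon\rho^{\alpha-1},\qquad\|q\|_\infty\le C\epsilon^\alpha.\tag{B.3}$$

We must replace $dx'$ by $d\varsigma=\mathcal J\,dx'$, where $\mathcal J$ is $\alpha$-Hölder. Let $\mathcal J_\varrho$ be its average on dyadic cubes of side $\varrho$. Then

$$\mathcal J=\mathcal J_\rho+\sum_{\epsilon\le\varrho<\rho}(\mathcal J_\varrho-\mathcal J_{2\varrho})+O(\epsilon^\alpha),$$

the sum being over dyadic $\varrho$. Each summand is $O(\varrho^\alpha)$ and constant on cubes of side $\varrho$. Applying (B.3) on those cubes, and using $2\alpha<1$,

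$$\Big|\frac1{|Q|}\int_Qq\,\mathcal J\,dx'\Big|\le C\epsilon\rho^{\alpha-1}+C\sum_{\varrho\ge\epsilon}\epsilon\varrho^{2\alpha-1}+C\epsilon^{2\alpha}\le C(\epsilon\rho^{\alpha-1}+\epsilon^{2\alpha}).$$

Finally, $b_z/z-1=q/2+O(\epsilon^{2\alpha})$ by Lemma B.1. $\square$

### B.3 Inversion of the Laplace transform

Let $v(\ell,x)$ be the probability that $X$ stays in $D$ until time $\ell$. Then $K_\ell^+1=-\partial_\nu\partial_\ell v$, and the Laplace transform of $v$ is $R_\lambda1$. Consequently

$$K^+_\ell1=-\frac1{2\pi i}\int e^{\lambda\ell}\,b_{\sqrt\lambda}\,d\lambda,$$

along the upward oriented contour $\lambda=\ell^{-1}(1+ye^{\pm3\pi i/4})$, $y\ge0$. The normal derivative passes under the integral by Lemma B.1. With $\sqrt\lambda$ in place of $b_{\sqrt\lambda}$, the right side equals $(4\pi)^{-1/2}\ell^{-3/2}$. Therefore

$$m_{(+,\ell)}-1=-\frac{\sqrt{4\pi}\,\ell^{3/2}}{2\pi i}\int e^{\lambda\ell}\sqrt\lambda\,\Big(\frac{b_{\sqrt\lambda}}{\sqrt\lambda}-1\Big)d\lambda.$$

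On the contour, $|\lambda|^{-1/2}\le C\sqrt\ell$, and $\ell^{3/2}\int|e^{\lambda\ell}\sqrt\lambda|\,|d\lambda|\le C$. For small $\ell_0$, Lemmas B.1 and B.2 thus give (2.2) and (2.3). The marks of duration $\ell_0$ are covered by $\int_{\ell_0}^\infty K^+_\ell1\,d\ell\le\partial_\nu v(\ell_0,\cdot)\le C$. This completes the proof of Theorem 2.1. $\square$
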